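\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}

\title{Narrowing Down Lipschitz Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounding the spectral norm of every weight matrix certifies that a network is 1-Lipschitz in the Euclidean metric. Such networks were recently proved to be universal approximators of 1-Lipschitz maps $\R^n\to\R^m$, by constructions whose width grows without bound as the error $\varepsilon$ tends to zero. We show that width $n+m+1$ is enough. This holds for GroupSort, absolute value and ReLU activations, with square orthogonal hidden weights and depth $O(\varepsilon^{-(n+3)})$. We also prove that width $n+m$ is not enough at any depth when $n,m\ge2$, so the minimal width is then exactly $n+m+1$. For scalar outputs and $n\ge2$ we show that it is $n+1$ or $n+2$.
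\end{abstract}

\setcounter{section}{1}

A network assembled from 1-Lipschitz layers carries a proof of its own stability, which is what certified robustness and Wasserstein distance estimation require. Anil, Lucas and Grosse \cite{anil} showed that this certificate need not cost expressive power: GroupSort networks approximate every scalar 1-Lipschitz function. Their theorem constrains the hidden weights in the $\infty$-norm and places no bound on the width. Most of their experiments used orthonormal weights instead, and they asked whether universality also holds under a 2-norm constraint.

Two recent papers answer that question, even for vector-valued maps. Goujon \cite{goujon} proved universality for ReLU networks, with no control of width or depth. Murari, Furuya and Sch\"onlieb \cite{murari26} proved it for several architectures, including GroupSort, and obtained error $\varepsilon$ with width and depth $O(\varepsilon^{-(n+2)})$. Both constructions store more and more scaled copies of their input as the accuracy increases. There is reason to suspect that this is unavoidable: a copy can only be made by shrinking the original, and no later layer can amplify it.

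We show that no copies are needed. Our network moves a set of samples gradually from their inputs to their outputs in $\R^{n+m}$, using one hyperplane per layer and one additional coordinate. It has width $n+m+1$ and $O(\varepsilon^{-(n+3)})$ neurons, compared with the $O(\varepsilon^{-(2n+4)})$ neurons given by the width and depth bounds of \cite{murari26}. Its depth bound is larger by a factor $1/\varepsilon$. With GroupSort, every map between consecutive hidden layers has an orthogonal Jacobian almost everywhere.

We then show that none of the $n+m+1$ coordinates can be saved when $n,m\ge2$. We construct a target that forces the hidden representation to spread over $n+m$ dimensions partway through the network, and we prove that a network with only $n+m$ coordinates cannot get past that stage.

\section{Background}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|W\|_2$ for the spectral norm, and $s_\pm=\max(\pm s,0)$. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. Lipschitz constants always refer to Euclidean metrics. When a pair of points $z,z'$ is understood, $\Delta\Phi$ means $\Phi(z)-\Phi(z')$.

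\subsection{Lipschitz Graphs}

A \emph{Lipschitz graph} is a compact set $Z\subset\R^n\times\R^m$ whose coordinate projections $x$ and $y$ satisfy $|\Delta y|\le|\Delta x|$ for every pair of points of $Z$. Kirszbraun's theorem \cite{kirszbraun} states that a 1-Lipschitz map from a subset of $\R^n$ to $\R^m$ has a 1-Lipschitz extension to $\R^n$. Every Lipschitz graph therefore lies in the graph of a 1-Lipschitz map $f:\R^n\to\R^m$.

\subsection{Norm-Constrained Networks}

A \emph{norm-constrained network} of depth $D$ is a map
\[
g=T_{D+1}\circ\phi\circ T_D\circ\dots\circ\phi\circ T_1,\qquad T_l(v)=W_lv+b_l,\qquad \|W_l\|_2\le1 .
\]
Its \emph{width} is the largest dimension of its $D$ hidden layers. The activation $\phi$ is coordinatewise ReLU, coordinatewise absolute value, or GroupSort. GroupSort splits the coordinates into fixed blocks and sorts each block in ascending order. We allow blocks of unequal sizes, so that every width makes sense. The case in which all blocks have size two is called MaxMin.

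The network is \emph{orthonormal of width $w$} if every hidden layer has dimension $w$, the matrix $W_1$ has orthonormal columns, $W_2,\dots,W_D$ are orthogonal, and $W_{D+1}$ has orthonormal rows.

\section{Distance Preservation}\label{sec:dist}

The distance between two inputs can only decrease from one layer to the next. Suppose that a norm-constrained network $g$ satisfies $|g(x)-y|\le\delta$ on a Lipschitz graph $Z$. Then each hidden representation $\Phi$, viewed as a function on $Z$, satisfies
\begin{equation}\label{eq:sandwich}
|\Delta y|-2\delta\le|\Delta\Phi|\le|\Delta x|\qquad\text{for all pairs in } Z .
\end{equation}

\begin{definition}
A map $\Phi:Z\to\R^w$ satisfying \eqref{eq:sandwich} is \emph{$\delta$-intermediate}. If $\delta=0$, it is \emph{intermediate}. A pair of points of $Z$ is \emph{tight} if $|\Delta x|=|\Delta y|$.
\end{definition}

An intermediate map preserves the distance of every tight pair. By the Arzel\`a--Ascoli theorem, any sequence of $\delta$-intermediate maps into a fixed $\R^w$, with $\delta\to0$, has a subsequence that converges uniformly, after translations, to an intermediate map. We refer to this fact as \emph{compactness}.

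Every Lipschitz graph has the intermediate maps
\begin{equation}\label{eq:path}
(x\cos\theta,\ y\sin\theta)\in\R^{n+m},\qquad 0\le\theta\le\pi/2,
\end{equation}
which join the input to the output. This path is classical in discrete geometry \cite{alexander,bezdek}. Our upper bound follows it approximately. Our lower bound uses graphs with so many tight pairs that the network has no way around it.

\section{Methods}

\subsection{Activations as Creases}

Let $\ell(v)=\ip uv-\beta$ with $|u|=1$, and let $H=\{\ell\le0\}\subset\R^w$. The \emph{crease onto $H$ of type $c\in\{1,2\}$} is the map
\[
h(v)=v-c\,\ell(v)_+\,u .
\]
Type 1 is the orthogonal projection onto $H$. Type 2 folds space along the boundary of $H$. Both are 1-Lipschitz, fix $H$ pointwise, and take their values in $H$.

\begin{lemma}\label{lem:crease}
(a) Let $\phi:\R^w\to\R^w$ be ReLU and let $c=1$. Alternatively, let $\phi$ be absolute value, or GroupSort with some block of size at least two, and let $c=2$. On any bounded set, a crease of type $c$ equals $J^{-1}\circ\phi\circ J$ for an affine isometry $J$ of $\R^w$.

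(b) Let $g:\R^n\to\R^m$ be a norm-constrained network of width at most $w$, where $w\ge n,m$. Then $(g(x),0)=h_M\circ\dots\circ h_1(x,0)$, where each $h_j:\R^w\to\R^w$ is a crease or a 1-Lipschitz affine map.
\end{lemma}

This lemma collects devices from \cite{anil} and \cite{goujon}. Its proof is in Appendix~\ref{app:crease}.

\subsection{Sweeping the Samples}\label{sec:sweep}

Take samples $(x_i,y_i)\in\R^n\times\R^m$, $1\le i\le N$, with
\begin{equation}\label{eq:data}
|x_i|\le1,\qquad |y_i|\le1,\qquad |y_i-y_j|\le|x_i-x_j| .
\end{equation}
We would like to push each sample along \eqref{eq:path} with a half-space that contains all the other samples. In $\R^{n+m}$ this cannot be done for a sample in the interior of their convex hull. We therefore add a coordinate in which all the samples rise at a large speed $\sigma\ge2$, while lying on a slightly curved convex surface. Put
\[
u_i(\theta)=(x_i\cos\theta,\ y_i\sin\theta),\qquad \psi_i(\theta)=\tfrac14\sin(2\theta)\,\bigl(|x_i|^2-|y_i|^2\bigr),
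\]
and define positions and normals in $\R^{n+m+1}$ by
\[
P_i(\theta)=\bigl(u_i(\theta),\ \sigma\theta+\psi_i(\theta)/\sigma\bigr),\qquad \nu_i(\theta)=\bigl(u_i'(\theta),\ \sigma\bigr).
\]
Then $P_i(0)=(x_i,0,0)$ and $P_i(\pi/2)=(0,y_i,\sigma\pi/2)$. Expanding the inner product gives
\begin{equation}\label{eq:convex}
\ip{\nu_i}{P_j-P_i}=\ip{u_i'}{u_j-u_i}+\psi_j-\psi_i
=\tfrac14\sin(2\theta)\bigl(|x_i-x_j|^2-|y_i-y_j|^2\bigr)\ge0 .
\end{equation}
So the Lipschitz condition says precisely that $\nu_i$ defines a supporting half-space at $P_i$.

Choose an integer $T\ge1$, and set $\eta=\pi/(2T)$, $\theta_l=l\eta$ and
\[
H_{l,i}=\{v:\ip{\nu_i(\theta_l)}{v-P_i(\theta_l)}\ge0\}.
\]
The \emph{sweep} $F$ applies creases of either type onto
\[
H_{1,1},\dots,H_{1,N},\ H_{2,1},\dots,H_{2,N},\ \dots,\ H_{T,1},\dots,H_{T,N},
\]
in this order. A crease intended for one sample may disturb the others. The next lemma, proved in Appendix~\ref{app:sweep}, bounds the total effect independently of $N$ and of the spacing of the samples.

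\begin{lemma}\label{lem:sweep}
Under \eqref{eq:data}, for every $j$,
\[
\bigl|F(x_j,0,0)-(0,y_j,\sigma\pi/2)\bigr|\le\frac\pi2\bigl(\eta+\sigma^{-2}\bigr)+\sigma\sqrt{\pi\eta}.
\]
\end{lemma}

\section{Related Work}

The lattice argument of \cite{anil} has been developed further under $\infty$-norm constraints, giving bounded depth \cite{cohen}, size estimates \cite{tanielian}, and rates for H\"older functions, including rates at fixed width \cite{gonzalez}. Murari, Furuya and Sch\"onlieb \cite{murari25} obtained width $n+3$ for scalar outputs, using a residual architecture with its own constraints on the affine layers. For the networks studied here, the strongest results we know of are those of \cite{goujon,murari26} described above.

Our upper bound is closest to Goujon's proof \cite{goujon}. That proof already uses a version of the path \eqref{eq:path}, the quadratic potential behind \eqref{eq:convex}, an extra coordinate holding the epigraph of a convex function, and half-space projections as layers. It computes a sequence of proximal maps by anchored iterations, and the anchoring is what consumes width. Our contribution is to replace those iterations by a single sweep and to bound its error. The sweep resembles Moreau's catching-up scheme for moving convex sets \cite{moreau}, and its analysis uses the standard idea of Fej\'er monotonicity \cite{bauschke}.

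Our lower bound starts from the ``simplex with flaps'' of Belk and Connelly \cite{belk}, found independently by Cheng, Tan and Zheng \cite{cheng}. This is a contraction in $\R^k$ that cannot be carried out continuously in fewer than $2k$ dimensions. The sheets of Appendix~\ref{app:rigid} are a layered variant of that example. We add two constructions for unequal input and output dimensions, and an argument that a network needs one more dimension than the motion itself.

Without norm constraints, Hanin and Sellke \cite{hanin} showed that ReLU networks of width $n+m$ are universal and those of width $n$ are not. The exact unconstrained threshold is known only for special pairs $(n,m)$; see \cite{chu}. Theorem~\ref{thm:lower} below shows that the spectral constraint strictly increases the minimal width of ReLU networks whenever $n,m\ge2$.

\section{Universal Approximation at Minimal Width}

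We first turn the sweep into a network. To our knowledge, this gives the first width bound independent of $\varepsilon$ for these networks.

\begin{theorem}[Universal Approximation with Narrow Orthonormal Networks]\label{thm:upper}
Let $n,m\ge1$ and $w\ge n+m+1$. Let $\phi:\R^w\to\R^w$ be ReLU, absolute value, or GroupSort with some block of size at least two. Let $X\subset\R^n$ have diameter at most $1$, let $f:X\to\R^m$ be 1-Lipschitz, and let $0<\varepsilon\le1$. There is an orthonormal network $g$ with activation $\phi$, width $w$ and depth at most $1000\cdot9^n\,\varepsilon^{-(n+3)}$ such that $|g-f|\le\varepsilon$ on $X$.
\end{theorem}

Other bounded domains follow by rescaling, since the activations are positively homogeneous.

\begin{proof}
Take a maximal $\varepsilon/4$-separated set $x_1,\dots,x_N$ in $X$, and put $y_i=f(x_i)$. Comparing volumes gives $N\le(1+8/\varepsilon)^n\le(9/\varepsilon)^n$. Translations can be absorbed into the biases, so we may assume $x_1=0$ and $y_1=0$. Then \eqref{eq:data} holds.

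Choose $\sigma^2=4\pi/\varepsilon$ and $T=\lceil32\pi^3\varepsilon^{-3}\rceil\le1000\,\varepsilon^{-3}$. Then $\eta\le\varepsilon^3/(64\pi^2)$, and the error in Lemma~\ref{lem:sweep} is at most $\varepsilon/8+\varepsilon/8+\varepsilon/4=\varepsilon/2$. Let $g(x)$ be the $\R^m$ component of $F(x,0,0)$. Every point of $X$ is within $\varepsilon/4$ of a sample, and $f$ and $g$ are 1-Lipschitz. Hence $|g-f|\le\varepsilon$ on $X$.

Extend the $NT$ creases to $\R^w$ by leaving any further coordinates unchanged. On the bounded sets that arise from $X$, write them as $J_l^{-1}\circ\phi\circ J_l$ using Lemma~\ref{lem:crease}(a). The maps $J_{l+1}\circ J_l^{-1}$ between activations have orthogonal linear parts. The first affine map is an isometric embedding, and the last is an isometry followed by a coordinate projection.
\end{proof}

For the lower bound we need a target with few intermediate maps. Given a pair $\xi,\xi'\in Z$ that is not tight, we measure the progress of a map $\Phi$ by
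\[
\tau(\Phi)=\frac{|\Delta x|^2-|\Delta\Phi|^2}{|\Delta x|^2-|\Delta y|^2},\qquad\text{with all differences taken at }(\xi,\xi').
\]

\begin{lemma}[Rigid Graphs]\label{lem:rigid}
Let $n,m\ge2$. There are a Lipschitz graph $Z\subset\R^n\times\R^m$, a pair $\xi,\xi'\in Z$ that is not tight, and a closed interval $I\subset(0,1)$ of positive length, with the following properties.
\begin{enumerate}
\item[(i)] A chain of three tight pairs joins $\xi$ to $\xi'$.
\item[(ii)] If $\Phi$ is intermediate and $\tau(\Phi)\in I$, then the affine hull of $\Phi(Z)$ has dimension at least $n+m$.
\item[(iii)] Let $\Phi$ be intermediate and let $\ell$ be an affine function with $\ell(\Phi(\xi))\ge0\ge\ell(\Phi(\xi'))$, these values not both being zero. Then $\ell(\Phi(z))>0>\ell(\Phi(z'))$ for some tight pair $z,z'$.
\end{enumerate}
\end{lemma}

The construction is explicit and is given in Appendix~\ref{app:rigid}.

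\begin{theorem}[Narrower Networks Are Not Universal]\label{thm:lower}
Let $n,m\ge2$, and let $X\subset\R^n$ have nonempty interior. There are a 1-Lipschitz map $f:X\to\R^m$ and $\varepsilon_0>0$ such that $\sup_X|g-f|\ge\varepsilon_0$ for every norm-constrained network $g$ of width at most $n+m$, whatever its depth.
\end{theorem}

\begin{proof}[Sketch; the full proof is in Appendix~\ref{app:lower}]
An accurate network must carry $\tau$ across $I$ while barely shortening any tight pair. By (i), almost all of this progress comes from creases that separate $\xi$ from $\xi'$. By (ii), the representation is thick in every direction of $\R^{n+m}$ during this stage. Squared distances can only decrease by a bounded total amount, so one of these creases must separate $\xi$ from $\xi'$ by a definite margin. By (iii), that crease shortens a tight pair by a definite amount.
\end{proof}

\begin{corollary}
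Let $n,m\ge2$. For each of the three activations, the smallest width at which norm-constrained networks are dense in the 1-Lipschitz maps $[0,1]^n\to\R^m$ is exactly $n+m+1$. The same holds for orthonormal networks. For MaxMin, whose layers have even dimension, it is the smallest even integer that is at least $n+m+1$.
\end{corollary}

Theorem~\ref{thm:lower} does not cover scalar inputs or outputs. For scalar outputs we can only show that Theorem~\ref{thm:upper} is within one neuron of optimal. For scalar inputs the formula $n+m+1$ fails in general. Both statements are proved in Appendix~\ref{app:scalar}.

\begin{observation}\label{obs:out}
For $n\ge2$, norm-constrained networks of width at most $n$ are not dense in the 1-Lipschitz functions $[0,1]^n\to\R$. The minimal width is therefore $n+1$ or $n+2$. For MaxMin and even $n$ it is $n+2$.
\end{observation}

\begin{observation}\label{obs:in}
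For $m\ge3$, norm-constrained GroupSort or absolute value networks of width $m$ are dense in the 1-Lipschitz maps $[0,1]\to\R^m$.
\end{observation}

\section{Conclusion}

Networks with orthonormal weights approximate every Euclidean 1-Lipschitz map at width $n+m+1$, with depth polynomial in $1/\varepsilon$ for fixed $n$. When $n,m\ge2$, no smaller width works, even with general weights of spectral norm at most one. We have not decided between $n+1$ and $n+2$ for scalar outputs, and we do not know whether the depth exponent $n+3$ is optimal. These results concern representation only. They do not show that training will find such networks.

\appendix

\section{Activations and Creases}\label{app:crease}

\begin{proof}[Proof of Lemma~\ref{lem:crease}]
(a) For ReLU and absolute value, choose $J$ with $(Jv)_1=-\ell(v)$. Take the other biases so large that all other coordinates are positive on the given set. Then $\phi$ adds $c\,\ell(v)_+$ to the first coordinate and changes nothing else, so $J^{-1}\circ\phi\circ J=h$.

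For GroupSort, number the coordinates so that a block of size at least two comes first. Choose $J$ with $(Jv)_1-(Jv)_2=\sqrt2\,\ell(v)$, and choose the other biases so that
\[
\max\{(Jv)_1,(Jv)_2\}<(Jv)_3<\dots<(Jv)_w
\]
on the given set. Sorting then swaps the first two coordinates when $\ell(v)>0$ and does nothing otherwise. Conjugated by $J$, the swap is the reflection in $\{\ell=0\}$.

(b) ReLU and absolute value apply one crease per coordinate. Sorting two coordinates is a crease of type 2, and bubble sort writes GroupSort as a fixed sequence of such steps. Pad all vectors and matrices with zeros, and let these creases act only on the original coordinates.
\end{proof}

We will also need the amount by which a crease reduces squared distances. If $s=\ell(v)$ and $s'=\ell(v')$, then
\begin{align}
|v-v'|^2-|h(v)-h(v')|^2&=(s-s')^2-\bigl(s-s'-c(s_+-s'_+)\bigr)^2\notag\\
&=c(2-c)(s_+-s'_+)^2+2c\,(s_+s'_-+s_-s'_+).\label{eq:drop}
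\end{align}

\section{Accuracy of the Sweep}\label{app:sweep}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
By \eqref{eq:data}, we have $|u_i'|\le1$, $|u_i''|\le1$ and $|\psi_i'|\le\frac12$. For all $i,j$ and all $\theta,\tilde\theta$, it follows that
\[
\ip{\nu_i(\theta)}{P_j'(\tilde\theta)}=\ip{u_i'(\theta)}{u_j'(\tilde\theta)}+\sigma^2+\psi_j'(\tilde\theta)\ge\sigma^2-\tfrac32>0 .
\]
Together with \eqref{eq:convex}, this gives
\begin{equation}\label{eq:nested}
P_j(\theta)\in H_{l,i}\qquad\text{whenever }\theta\ge\theta_l .
\end{equation}

Fix $j$. Let $v_0=P_j(0)$, and for $l\ge1$ let $v_l$ be the image of $v_0$ immediately after the crease onto $H_{l,j}$. Then $v_l\in H_{l,j}$ for every $l\ge0$. Put $E_l=|v_l-P_j(\theta_l)|$, so that $E_0=0$.

The creases leading from $v_l$ to $v_{l+1}$ have first index at most $l+1$. By \eqref{eq:nested} they all fix $P_j(\theta_{l+1})$. Since they are 1-Lipschitz,
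\begin{equation}\label{eq:fejer}
E_{l+1}^2\le|v_l-P_j(\theta_{l+1})|^2=E_l^2-2\ip{v_l-P_j(\theta_l)}{d}+|d|^2,
\end{equation}
where $d=P_j(\theta_{l+1})-P_j(\theta_l)$.

The vector $d$ is nearly a positive multiple of the normal. Precisely, $d=\mu\,\nu_j(\theta_l)+(\rho,0)$ with
\[
\mu=\eta+\frac{\psi_j(\theta_{l+1})-\psi_j(\theta_l)}{\sigma^2}>0,\qquad
\rho=u_j(\theta_{l+1})-u_j(\theta_l)-\mu\,u_j'(\theta_l).
\]
Taylor's theorem gives $2|\rho|\le\eta(\eta+\sigma^{-2})$. Since $\sigma\ge2$, we also have
\[
|d|^2\le\eta^2\Bigl(1+\bigl(\sigma+\tfrac1{2\sigma}\bigr)^2\Bigr)\le2\sigma^2\eta^2 .
\]
Because $v_l\in H_{l,j}$, we have $\ip{v_l-P_j(\theta_l)}{\nu_j(\theta_l)}\ge0$. So \eqref{eq:fejer} yields
\[
E_{l+1}^2\le E_l^2+\eta(\eta+\sigma^{-2})E_l+2\sigma^2\eta^2 .
\]
Let $E=\max_lE_l$. Summing and using $T\eta=\pi/2$, we get $E^2\le\frac\pi2(\eta+\sigma^{-2})E+\pi\sigma^2\eta$. Hence
\[
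E\le\tfrac\pi2(\eta+\sigma^{-2})+\sigma\sqrt{\pi\eta}.
\]
The creases that follow $v_T$ fix $P_j(\pi/2)$, so they do not increase the error.
\end{proof}

\section{Rigid Lipschitz Graphs}\label{app:rigid}

This appendix proves Lemma~\ref{lem:rigid}. Put $k=\min(n,m)\ge2$, $r=|n-m|$ and $K=r+2$.

\subsection{Sheets}

We regard $z=(p,q)\in\R^k\times\R^k$ as the input-output pair $x=p-q$, $y=p+q$. Set $Q(z)=-\ip pq$, so that $|x|^2-|y|^2=4Q(z)$.

Let $e_0,\dots,e_k\in\R^k$ be the vertices of a regular simplex, with $|e_i|^2=k$ and $\ip{e_i}{e_j}=-1$ for $i\ne j$. They sum to zero, and any $k$ of them form a basis. For $z=(ae_i,be_j)$ and $z'=(a'e_{i'},b'e_{j'})$ with $i\ne j$ and $i'\ne j'$, expansion gives
\begin{equation}\label{eq:Q}
Q(z-z')=(a-a')(b-b')+(k+1)\bigl(ab'[i=j']+a'b[i'=j]\bigr).
\end{equation}

Given $0<\alpha_0<\dots<\alpha_K$, define the \emph{cells}
\[
C_{b,j}=\conv\bigl\{(ae_i,be_j):a\in\{\alpha_{b-1},\alpha_b\},\ i\ne j\bigr\},\qquad b=1,\dots,K,\quad j=0,\dots,k .
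\]
These are disjoint $k$-dimensional polytopes, and $q$ is constant on each. Their union is a \emph{sheet}. On a product of two cells, $Q(z-z')$ is affine in $(p,p')$. It is nonnegative at the vertices by \eqref{eq:Q}, since $b<b'$ implies $a\le a'$. So a sheet is a Lipschitz graph.

Any two points of one cell form a tight pair. We call the following pairs of cells \emph{adjacent}. Their projections to $p$-space share the facet $\mathcal F$ shown:
\begin{align*}
&C_{b,j}\text{ and }C_{b,j'}\ (j\ne j'):&&\mathcal F=\conv\{ae_i:a\in\{\alpha_{b-1},\alpha_b\},\ i\ne j,j'\};\\
&C_{b,j}\text{ and }C_{b+1,j}:&&\mathcal F=\conv\{\alpha_be_i:i\ne j\}.
\end{align*}
If $q$ and $q'$ are the values on the two cells, the direction space of $\mathcal F$ is $(q-q')^\perp$. So $(p,q)$ and $(p',q')$ form a tight pair for all $p,p'\in\mathcal F$.

By the centroid of a polytope we mean the average of its vertices. A \emph{core} is a compact subset $G$ of a sheet that contains, within each cell, a neighbourhood of the centroid of the cell and a neighbourhood of the centroid of each facet.

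\begin{lemma}\label{lem:core}
Let $G$ be a core, and let $\Phi:G\to\R^w$ satisfy $|\Delta\Phi|=|\Delta x|$ for all tight pairs. Then $\Phi(z)=\Lambda z+o$, where $\Lambda(p,q)=Ap+Bq$ for linear isometries $A,B:\R^k\to\R^w$. Moreover, for some $t\in[0,1]$,
\begin{equation}\label{eq:t}
|\Lambda z|^2=(1-t)|x|^2+t|y|^2=|x|^2-4tQ(z)\qquad\text{for all }z\in\R^{2k}.
\end{equation}
\end{lemma}

\begin{proof}
On $G\cap C_{b,j}$ the map $\Phi$ preserves distances in $p$. So it equals $A_{b,j}p+o_{b,j}$ for a linear isometry $A_{b,j}$. For adjacent cells with data $(A,o,q)$ and $(A',o',q')$,
\begin{equation}\label{eq:adj}
|Ap+o-A'p'-o'|^2=|p-p'|^2+|q-q'|^2
\end{equation}
for all $p,p'$ in a nonempty relatively open subset of $\mathcal F$. Setting $p=p'$ and comparing quadratic terms shows that $A=A'$ on $(q-q')^\perp$.

Fix $b$. The vector $A_{b,j}e_i$ is therefore the same for all $j\ne i$; call it $g_i$. Since $k\ge2$, any two indices avoid some $j$, so the $g_i$ have the same Gram matrix as the $e_i$. Hence $g_i=A_be_i$ for a linear isometry $A_b$, and $A_{b,j}=A_b$ for every $j$. Next, $A_b=A_{b+1}$ on each $e_j^\perp$, and these subspaces span $\R^k$. So all the $A_{b,j}$ equal a single isometry $A$. For adjacent cells, \eqref{eq:adj} now says that
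\begin{equation}\label{eq:offsets}
|o-o'|=|q-q'|\qquad\text{and}\qquad o-o'\perp A\bigl((q-q')^\perp\bigr).
\end{equation}

In particular $o_{b,j}=o_b+bB_be_j$ for some vector $o_b$ and linear isometry $B_b$. Using \eqref{eq:offsets} between consecutive values of $b$, and $\sum_je_j=0$, we obtain
\[
(k+1)k=\sum_j|o_{b+1,j}-o_{b,j}|^2=(k+1)|o_{b+1}-o_b|^2+\sum_j\bigl|(b+1)B_{b+1}e_j-bB_be_j\bigr|^2 .
\]
By the triangle inequality, each term of the last sum is at least $k$, with equality only if $B_{b+1}e_j=B_be_j$. So $o_b=o$ and $B_b=B$ do not depend on $b$, and $\Phi=Ap+Bq+o$.

Finally, \eqref{eq:offsets} gives $Be_j\perp A(e_j^\perp)$, that is, $A^\top Be_j=\kappa_je_j$ for some $\kappa_j$. Then $\sum_j\kappa_je_j=0$, so all the $\kappa_j$ equal one number $\kappa\in[-1,1]$. Thus $|\Lambda z|^2=|p|^2+|q|^2+2\kappa\ip pq$, which is \eqref{eq:t} with $t=(1+\kappa)/2$.
\end{proof}

\subsection{Properties (i) and (iii)}

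In both constructions below, $Z$ contains a core $G$ on which the $r$ additional input or output coordinates are constant. Let $\xi$ and $\xi'$ be the centroids of its cells $C_{1,0}$ and $C_{1,1}$. Averaging \eqref{eq:Q} over their vertices gives $Q(\xi-\xi')>0$, so this pair is not tight. For an intermediate map $\Phi$, the number $t$ in Lemma~\ref{lem:core} equals $\tau(\Phi)$. The two cells are adjacent, so passing through the centroids of their matching facets proves (i).

We claim that an affine function $\mu$ on $\R^{2k}$ that is nonnegative on $G$ and vanishes at $\xi$ is identically zero. Since $G$ contains a neighbourhood of $\xi$ in its cell, $\mu$ does not depend on $p$. As a function of $q$, it is nonnegative at $2e_0,\dots,2e_k$ and vanishes at $e_0$, an interior point of their convex hull. This proves the claim. The same argument applies to $\xi'$. In particular, $G$ affinely spans $\R^{2k}$.

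Now take $\Phi$ and $\ell$ as in (iii). By Lemma~\ref{lem:core}, $\ell\circ\Phi$ agrees on $G$ with an affine function $\lambda$ on $\R^{2k}$, which is not constant. Suppose that $\lambda$ takes strictly opposite signs on no tight pair of $G$. For tight pairs, $|z-z'|^2=|\Delta p|^2+|\Delta q|^2=|\Delta x|^2$. So folding $\R^{2k}$ onto $\{\lambda\le0\}$ gives a map on $G$ to which Lemma~\ref{lem:core} applies. This fold is therefore affine on $G$, which means that $\lambda_+$ agrees on $G$ with an affine function $\mu$.

Both $\mu$ and $\mu-\lambda$ are nonnegative on $G$. The first vanishes at $\xi'$ and the second at $\xi$. By the claim, both are identically zero, and so is $\lambda$. This contradiction proves (iii).

\subsection{Property (ii) when $n\ge m$}

For $s=0,\dots,r$, let $S_s$ be the sheet with $\alpha_b=2b+2+[b=s+1]$. Choose $\omega_0,\dots,\omega_r\in\R^r$ at pairwise distance $2$, and put
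\[
Z=\bigcup_{s=0}^r\bigl\{\bigl((p-q,\ \omega_s),\ p+q\bigr):(p,q)\in S_s\bigr\},\qquad G=S_0 .
\]
For points on different sheets, $|\Delta x|^2-|\Delta y|^2=4Q(z-z')+4$. At vertices with $b<b'$ we have $a-a'\le3-2(b'-b)$, so $(a-a')(b-b')\ge-1$. By \eqref{eq:Q}, $Z$ is a Lipschitz graph.

Let $\Phi$ be intermediate. By Lemma~\ref{lem:core}, it equals $A_sp+B_sq+o_s$ on the copy of $S_s$. Fix $s\ne s'$, put $b=s+1$ and $a=2b+3$, and consider the vertices
\[
z_{ij}=(ae_i,\ be_j)\in S_s,\qquad z'_{ij}=\bigl((a-1)e_i,\ (b+1)e_j\bigr)\in S_{s'}\qquad(i\ne j).
\]
For distinct $i,l,j$, the four points $z_{ij},z_{lj},z'_{ij},z'_{lj}$ are pairwise tight in $Z$, by \eqref{eq:Q}. So $\Phi$ preserves the affine relation
\[
\frac{x(z_{ij})-x(z_{lj})}{a}=\frac{x(z'_{ij})-x(z'_{lj})}{a-1}
\]
among their inputs. This gives $A_s(e_i-e_l)=A_{s'}(e_i-e_l)$, and hence $A_s=A_{s'}$. The points $z_{ji},z_{jl},z'_{ji},z'_{jl}$ give $B_s=B_{s'}$ in the same way. So all sheets share the same $A$, $B$, $\Lambda$ and $t$.

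Put $d=o_s-o_{s'}$. We have $z_{ij}-z'_{ij}=(e_i,-e_j)$ and $Q(e_i,-e_j)=-1$. Tightness of this pair and \eqref{eq:t} give
\[
|d|^2+2\ip{Ae_i-Be_j}{d}=4(1-t)\qquad(i\ne j).
\]
Averaging over $i\ne j$ yields $|d|^2=4(1-t)$. Hence $\ip{Ae_i}d=\ip{Be_j}d$ for all $i\ne j$. There are at least three indices, so all these numbers are equal. They sum to zero, so $d$ is orthogonal to the range of $\Lambda$.

For $0<t<1$, the range of $\Lambda$ has dimension $2k$ by \eqref{eq:t}, and the points $o_s$ form a regular $r$-simplex orthogonal to it. So the affine hull of $\Phi(Z)$ has dimension $2k+r=n+m$. We may take $I=[\frac13,\frac23]$.

\subsection{Property (ii) when $n<m$}

Let $S$ be the sheet with $\alpha_b=2b+2$. We cut $r+1$ small holes in $S$ and place a new point in each. For $s=1,\dots,r+1$, put $\bar s=s+\frac12$ and
\[
\zeta_s=\bigl(\alpha_se_0,\ -\bar s\,e_0/k\bigr).
\]
At a vertex $z=(ae_i,be_j)$ of a cell,
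\[
Q(\zeta_s-z)=(\alpha_s-a)(\bar s-b)+(k+1)\Bigl(\alpha_sb\,[j=0]+\frac{a\bar s}{k}\,[i\ne0]\Bigr).
\]
Each term is nonnegative. The sum vanishes only at the vertices $(\alpha_se_0,be_j)$ with $b\in\{s,s+1\}$ and $j\ne0$, which lie in $2k$ different cells. Since $Q(\zeta_s-\cdot)$ is affine on each cell, it is positive everywhere else on $S$. These zero sets are disjoint for different $s$ and contain no centroid of a cell or facet. So for a sufficiently small $\eta\in(0,\frac12]$:
\begin{itemize}
\item the set $G=\{z\in S:Q(\zeta_s-z)\ge\eta\text{ for all }s\}$ is a core;
\item the set $\Gamma_s=\{z\in S:Q(\zeta_s-z)=\eta\}$ lies in $G$, and meets each of those $2k$ cells in a polytope of dimension $k-1$.
\end{itemize}

Each $\Gamma_s$ affinely spans $\R^{2k}$. Indeed, suppose an affine function vanishes on $\Gamma_s$. Its gradient in $p$ is a multiple of $q+\bar se_0/k$ for each of the $2k$ values $q=be_j$ above. These values affinely span $\R^k$, and $k\ge2$, so that gradient is zero. The function then depends only on $q$ and vanishes at these values, so it is zero.

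Let $\omega_1,\dots,\omega_{r+1}\in\R^r$ be unit vectors forming a regular simplex centred at the origin. Put
\[
Z=\bigl\{\bigl(x(z),\ (y(z),0)\bigr):z\in G\bigr\}\ \cup\ \bigl\{\bigl(x(\zeta_s),\ (y(\zeta_s),2\sqrt\eta\,\omega_s)\bigr):1\le s\le r+1\bigr\}.
\]
This is a Lipschitz graph, because $Q(\zeta_s-z)\ge\eta$ on $G$ and
\[
Q(\zeta_s-\zeta_{s'})=2(s-s')^2\ge\eta\,|\omega_s-\omega_{s'}|^2 .
\]
The point of $Z$ given by $\zeta_s$ is tight with every point of $\Gamma_s$.

Let $\Phi$ be intermediate, translated so that $\Phi=\Lambda$ on $G$. Put $d_s=\Phi(\zeta_s)-\Lambda\zeta_s$. Tightness and \eqref{eq:t} give
\[
|d_s|^2+2\ip{d_s}{\Lambda(\zeta_s-z)}=4t\eta\qquad(z\in\Gamma_s).
\]
This identity is affine in $z$, so it holds on all of $\R^{2k}$. Thus $d_s$ is orthogonal to the range of $\Lambda$, and $|d_s|^2=4t\eta$. The lower bound in \eqref{eq:sandwich}, applied to $\zeta_s$ and $\zeta_{s'}$, now reads
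\[
|d_s-d_{s'}|^2\ge4\eta\,|\omega_s-\omega_{s'}|^2-8(1-t)(s-s')^2 .
\]

Let $(M_{ss'})$ be any limit of the Gram matrices $(\ip{d_s}{d_{s'}})$ along intermediate maps with $t\to1$. Then $M_{ss'}\le4\eta\ip{\omega_s}{\omega_{s'}}$ for all $s,s'$. The left sides have a nonnegative sum, and the right sides sum to zero. So equality holds throughout, and $M$ has rank $r$. The Gram matrices are bounded, so there is $t_0\in(0,1)$ such that the $d_s$ span at least $r$ dimensions whenever $t\ge t_0$.

For $t_0\le t<1$, the affine hull of $\Phi(Z)$ therefore has dimension at least $2k+r=n+m$. Taking $I=[t_0,(1+t_0)/2]$ completes the proof of Lemma~\ref{lem:rigid}. \qed

\section{Networks of Width $n+m$ Are Not Universal}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $Z,\xi,\xi',I$ from Lemma~\ref{lem:rigid}. Its conclusions are unchanged when $Z$ is scaled or translated, so we may assume $x(Z)\subset X$. Let $f$ be a Kirszbraun extension, let $R$ be the diameter of $x(Z)$, and put $w=n+m$. Suppose that for arbitrarily small $\delta>0$, some network of width at most $w$ has error at most $\delta$ on $Z$.

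Factor this network as in Lemma~\ref{lem:crease}(b), and put $\Phi_0=(x,0)$ and $\Phi_j=h_j\circ\Phi_{j-1}$. Every $\Phi_j$ is $\delta$-intermediate. Define the loss at step $j$ by
\[
d_j(z,z')=|\Delta\Phi_{j-1}|^2-|\Delta\Phi_j|^2\ge0 .
\]
These losses telescope, so
\begin{equation}\label{eq:budget}
\sum_jd_j(z,z')\le R^2\ \text{ for all pairs},\qquad \sum_jd_j(z,z')\le4R\delta\ \text{ for tight pairs}.
\end{equation}

\paragraph{Step 1: progress comes from creases that separate $\xi$ and $\xi'$.}
If $h_j$ is a crease with affine function $\ell$, write $\ell_j=\ell\circ\Phi_{j-1}$. Split $d_j=d_j'+d_j''$ into the two terms on the last line of \eqref{eq:drop}. If $h_j$ is affine with linear part $W$, put $d_j'=d_j$ and $d_j''=0$. In that case $d_j'=|(\mathrm{Id}-W^\top W)^{1/2}\Delta\Phi_{j-1}|^2$.

In both cases $\sqrt{d_j'}$ satisfies the triangle inequality. Property (i), the Cauchy--Schwarz inequality and \eqref{eq:budget} give
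\begin{equation}\label{eq:small}
\sum_jd_j'(\xi,\xi')\le36R\delta .
\end{equation}

\paragraph{Step 2: a fixed amount of progress comes from wide creases.}
Let $\gamma>0$ be the loss at $(\xi,\xi')$ that increases $\tau$ by $|I|/2$, half the length of $I$. By (ii) and compactness, there is $\rho\in(0,\sqrt\gamma\,]$ such that the following holds for all small $\delta$. If $\Phi:Z\to\R^w$ is $\delta$-intermediate and $\tau(\Phi)\in I$, then $\ip u\Phi$ has oscillation at least $3\rho$ on $Z$ for every unit vector $u$. Otherwise, a limit would be an intermediate map with $\tau\in I$ and with image in a hyperplane of $\R^{n+m}$.

Fix a finite set $V\subset Z$ containing $\xi$ and $\xi'$ such that $x(V)$ is a $\rho$-net of $x(Z)$. Call a crease $h_j$ \emph{wide} if $\ell_j$ has oscillation at least $\rho$ on $V$. A crease is wide if $\tau(\Phi_{j-1})\in I$. It is also wide if $d_j(\xi,\xi')\ge\gamma$, because $d_j(\xi,\xi')\le(\ell_j(\xi)-\ell_j(\xi'))^2$.

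The numbers $\tau(\Phi_j)$ are nondecreasing. They start at $0$ and, for small $\delta$, end above $I$. So either a single step has $d_j(\xi,\xi')\ge\gamma$, or the steps with $\tau(\Phi_{j-1})\in I$ have total loss at least $\gamma$ at $(\xi,\xi')$. In both cases \eqref{eq:small} shows that, for small $\delta$,
\begin{equation}\label{eq:wide}
\sum_{h_j\text{ wide}}d_j''(\xi,\xi')\ge\gamma/2 .
\end{equation}

\paragraph{Step 3: one crease has a definite margin.}
Let $D_j=\max_{z,z'\in V}d_j(z,z')$. By \eqref{eq:budget}, $\sum_jD_j\le|V|^2R^2$. Comparing this with \eqref{eq:wide}, we find a wide crease $h_j$ with
\[
d_j''(\xi,\xi')>0\qquad\text{and}\qquad D_j\le C\,d_j''(\xi,\xi'),
\]
where $C=2|V|^2R^2/\gamma$ does not depend on $\delta$. Choose the sign of $\lambda=\pm\ell_j$ so that $\lambda(\xi)>0>\lambda(\xi')$, and put $M_\pm=\max_V\lambda_\pm$. By \eqref{eq:drop},
\[
2c\,M_+M_-\le D_j\le2c\,C\,\lambda(\xi)\,|\lambda(\xi')| .
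\]
Since $\lambda(\xi)\le M_+$ and $|\lambda(\xi')|\le M_-$, we get $M_+\le C\lambda(\xi)$ and $M_-\le C|\lambda(\xi')|$. As the crease is wide,
\[
\lambda(\xi)-\lambda(\xi')\ge(M_++M_-)/C\ge\rho/C .
\]

\paragraph{Step 4: that crease shortens a tight pair.}
Let $\delta\to0$. Along a subsequence, the translated maps $\Phi_{j-1}$ converge uniformly to an intermediate map $\Phi$. We may assume that the unit normals of the chosen creases and the numbers $\lambda(\xi)\in[0,R]$ converge as well. Then $\lambda$ converges uniformly to $\ell\circ\Phi$ for an affine function $\ell$, which satisfies the hypothesis of (iii) by Step 3.

So there is a tight pair with $\ell(\Phi(z))>0>\ell(\Phi(z'))$. For this pair, \eqref{eq:drop} and \eqref{eq:budget} give
\[
2\,\lambda(z)_+\,\lambda(z')_-\le d_j(z,z')\le4R\delta .
\]
The left side has a positive limit and the right side tends to zero, a contradiction.
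\end{proof}

\section{Scalar Outputs and Scalar Inputs}\label{app:scalar}

\begin{proof}[Proof of Observation~\ref{obs:out}]
For ReLU this already follows from \cite{hanin}. The following argument covers all three activations. Choose unit vectors $v_0,\dots,v_n\in\R^n$ whose convex hull $X$ contains $0$ in its interior, and whose inner products $\ip{v_i}{v_j}$, $i<j$, are distinct. By rescaling, it suffices to show that $f(x)=\max_i\ip{v_i}x$ cannot be approximated on $X$. We identify $X$ with the graph of $f$. The pairs $(0,v_i)$ are tight. In this proof, put
\[
\tau(\Phi)=\sum_{i,j}\bigl(|v_i-v_j|^2-|\Phi(v_i)-\Phi(v_j)|^2\bigr).
\]

Let $\Phi:X\to\R^n$ be intermediate, with $\Phi(0)=0$. The $\Phi(v_i)$ are unit vectors with $\ip{\Phi(v_i)}{\Phi(v_j)}\ge\ip{v_i}{v_j}$, and their Gram matrix is singular. If $\tau(\Phi)$ is small, this matrix is close to the Gram matrix of the $v_i$, whose kernel is spanned by a positive vector. So there is $\tau_0\in(0,\tau(f))$ such that $\tau(\Phi)\le\tau_0$ implies $\sum_i\mu_i\Phi(v_i)=0$ with all $\mu_i>0$. Then
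\[
0=\Bigl|\sum_i\mu_i\Phi(v_i)\Bigr|^2\ge\Bigl|\sum_i\mu_iv_i\Bigr|^2\ge0,
\]
so the two Gram matrices agree. For a convex combination $x=\sum_i\lambda_iv_i$, it follows that
\[
\sum_i\lambda_i|\Phi(x)-\Phi(v_i)|^2=\Bigl|\Phi(x)-\sum_i\lambda_i\Phi(v_i)\Bigr|^2+\sum_i\lambda_i|x-v_i|^2 .
\]
Since $\Phi$ is 1-Lipschitz, the first term on the right vanishes. So $\Phi$ is an isometry on $X$.

Suppose that networks of width at most $n$ approximate $f$. In each, take the first step of Lemma~\ref{lem:crease}(b) after which $\tau>\tau_0$. A crease whose hyperplane misses the current image acts affinely on it, so after translations we may assume that the parameters of these steps are bounded. Passing to a limit and undoing an isometry, we obtain a single crease or 1-Lipschitz affine map $h$ that is intermediate on $X$ and has $\tau(h)\ge\tau_0$.

A linear map of norm at most one that preserves the lengths of a spanning set is an isometry. So $h$ is not affine on $X$. It is therefore a crease whose function $\ell$ takes both signs on the $v_i$. The loss \eqref{eq:drop} vanishes on each pair $(0,v_i)$. Its second term forces $\ell(0)=0$, and its first term then forces $c=2$.

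Thus $h$ identifies mirror images in a hyperplane through $0$. By \eqref{eq:sandwich}, $f$ is invariant under this reflection near $0$. The reflection permutes the gradients $v_i$ of $f$. There are at least three of them and their inner products are distinct, so it fixes each one. This is impossible, since they span $\R^n$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:in}]
We unfold the target by reflections, in the spirit of the Erd\H{o}s--Nagy flips for polygons. It suffices to approximate $f$ on an arbitrary grid $s_0<\dots<s_N$. Consider the chains $(v_0,\dots,v_N)$ in $\R^m$ with $v_0=0$ and $|v_i-v_{i-1}|\le s_i-s_{i-1}$ that can be carried arbitrarily close to $(f(s_i))_i$ by compositions of translations and type 2 creases. This set of chains is nonempty and bounded. It is closed because the compositions are 1-Lipschitz. Choose a chain in it that maximizes $\sum_{i,j}|v_i-v_j|^2$.

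Suppose that its convex hull has a vertex $v_i$ different from $v_0$ and $v_N$. Reflect $v_{i+1},\dots,v_N$ in a supporting hyperplane that meets the hull only at $v_i$. This preserves the edge lengths, and one crease undoes it. So the new chain belongs to our set, and no distance has decreased. But $|v_0-v_N|$ has strictly increased, which contradicts maximality.

The maximizing chain therefore lies on a line, and so consists of samples of a scalar 1-Lipschitz function. Theorem~\ref{thm:upper} approximates that function at width $m\ge3$. Embed its output along the line, and append the required creases using Lemma~\ref{lem:crease}(a).
\end{proof}

\end{document}
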